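\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Holiday Gatherings in a Changing Graph\\ or\\
The Cost of Keeping a Schedule Periodic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A periodic schedule gives every node of a graph an arithmetic progression of
time slots, so that neighbors never share a slot. Amir, Kapah, Kopelowitz, Naor
and Porat showed that a node of degree $d$ can be given period
$2^{\lceil\log(d+1)\rceil}\le 2d$. Their main open problem is whether such a
guarantee can be kept in a dynamic graph. We answer it in terms of the
\emph{recourse}, the number of nodes rescheduled per update, for graphs of
maximum degree $\Delta$.

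If nodes arrive and depart with their edges, the answer is negative. For every
fixed integer $C\ge2$, period $Cd$ requires amortized recourse
$\Delta^{1/C}/\log^5\Delta$, even when all updates are known in advance. For
$\log^3\Delta\le r\le\Delta$, the best factor $C$ with amortized recourse $r$ is
$\Theta(\log\Delta/\log r)$.

If single edges are inserted and deleted, the same trade-off holds for
worst-case recourse $4\le r\le\Delta$ among \emph{lazy} algorithms, which do
nothing when an inserted edge causes no conflict. For these algorithms we
characterize the achievable period bounds, up to a constant factor, by a
condensed form of Kraft's inequality. Amortization removes this obstacle: a
deterministic lazy algorithm keeps period at most $2^{\lceil\log(d+1)\rceil}$
with amortized recourse $O(\log\Delta)$ per edge update.
\end{abstract}

\section{Introduction}\label{s:int}

A married couple can spend a holiday with only one of its two sets of parents.
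So if we join two families by an edge whenever their children are married, the
families that host all their children on a given holiday form an independent
set. In the \emph{Holiday Gathering Problem} of Amir, Kapah, Kopelowitz, Naor
and Porat~\cite{AKKNP}, every family wishes to host at regular intervals, and the
length of its interval should depend only on its own degree. The same problem
arises for radios that interfere with their neighbors and want to sleep between
transmissions.

Amir et al.\ give two periodic solutions. In the \emph{degree-bound} solution a
node of degree $d$ has period $2^{\lceil\log(d+1)\rceil}\le2d$. The
\emph{color-bound} solution applies a prefix-free code to a greedy coloring, and
has period $\phi(d)2^{O(\log^*d)}$, where $\phi(d)=d\log d\log\log d\cdots$.

\paragraph{What happens when the graph changes?} The color-bound solution is
easy to repair after an edge update, by recoloring an endpoint. The degree-bound
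solution is built in decreasing order of degree. If a node of high degree has to
choose again, a few neighbors with short periods may already occupy every
holiday. These neighbors must then be rescheduled, and perhaps their neighbors
as well. Amir et al.~\cite[Section~6]{AKKNP} ask whether some degree-bound
algorithm works in a dynamic graph. We study how many nodes must be disturbed in
order to close the gap between $\phi(d)$ and $2d$.

\subsection{Our Goals}

We would like to maintain a periodic schedule with the following properties.
\begin{itemize}
\item {\bf Small stretch:} A node of degree $d$ has period at most $Cd$, where
the \emph{stretch} $C$ is small and does not depend on the number of nodes.
\item {\bf Small recourse:} Few nodes are rescheduled per update, either in the
worst case or on average.
\end{itemize}
We consider \emph{edge updates} (a marriage or a divorce), as in~\cite{AKKNP},
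and \emph{node updates} (a radio is switched on or off). An algorithm for edge
updates is \emph{lazy} if it changes nothing when an edge is inserted between
two nodes that never host together. The dynamic algorithm of~\cite{AKKNP} is
lazy.

\subsection{Our Results and Techniques}

Let $\Delta$ bound the degrees. The lower bounds below allow arbitrary integer
periods and centralized algorithms of unlimited computational power.

\begin{enumerate}
\item {\bf Edge updates.}
\begin{enumerate}
\item If only the endpoints of the updated edge may be rescheduled, then a
period bound $f(d)$ must satisfy Kraft's inequality $\sum_d1/f(d)\le1$, even on
forests (Theorem~\ref{t:endpoint}). Amir et al.\ proved this inequality for
static schedules in which each holiday serves a single color.

\item For lazy algorithms with worst-case recourse $r$, we characterize the
achievable bounds $f$ up to a constant factor (Theorems~\ref{t:lazylower}
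and~\ref{t:lazyupper}). For $4\le r\le\Delta$ the optimal stretch is
$\Theta(\log\Delta/\log r)$. For constant $r$ the series $\sum_d1/f(d)$ must
still converge, so the color-bound solution is nearly optimal in this class. The
lower bound builds cliques on many scales and forces them onto disjoint sets of
holidays.

\item A deterministic lazy algorithm keeps every period at most
$2^{\lceil\log(d+1)\rceil}$, with amortized recourse
$\lceil\log(\Delta+1)\rceil+3$ (Theorem~\ref{t:amortized}). Thus, in the
amortized sense, the question of~\cite{AKKNP} has a positive answer with no loss
in the period. The algorithm replaces the ordering by degree with a local search
on the total length of common prefixes.
\end{enumerate}

\item {\bf Node updates.} For every fixed integer $C\ge2$ and large $\Delta$,
there is a single update sequence on at most $\Delta^2$ nodes on which stretch
$C$ requires amortized recourse $\Delta^{1/C}/\log^5\Delta$
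(Theorem~\ref{t:nodelower}). This bound makes no assumption on the algorithm,
which may even know the sequence in advance. It is proved by counting the
sequences of schedules that change slowly. Together with a deterministic online
algorithm, it shows that the optimal stretch for amortized recourse $r$ is
$\Theta(\log\Delta/\log r)$ when $\log^3\Delta\le r\le\Delta$
(Corollary~\ref{c:node}).
\end{enumerate}

\subsection{Related Work}

Perfectly periodic schedules for a single resource were studied by Bar-Noy,
Nisgav and Patt-Shamir~\cite{BNP}. A single resource corresponds to a clique,
and there rescheduling is cheap when the periods are powers of two. Fori\v{s}ek
et al.~\cite{Forisek} maintain a prefix-free assignment of codes with $O(1)$
amortized reallocations, and Farach-Colton et al.~\cite{FLMT} obtain a similar
bound for windows scheduling on several channels. Mendoza-Cadena et
al.~\cite{MMNS} schedule the independent sets of general set systems, but the
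system is fixed and exact periodicity is not required. We know of no bounds for
the dynamic holiday gathering problem beyond those of~\cite{AKKNP}.

The closest lower bounds concern coloring. Bean~\cite{Bean} and Gy\'arf\'as and
Lehel~\cite{GL} force an online algorithm to use many colors on a forest, and
Theorem~\ref{t:endpoint} adapts this classical construction. Barba et
al.~\cite{Barba} show that maintaining a $c$-coloring of an $n$-node forest, for
constant $c$, takes $\Omega(n^{2/(c(c-1))})$ amortized recolorings. From them we
take the ideas of joining identically colored pieces and of keeping a node away
from a color by giving it many neighbors of that color. Their bound measures the
number of colors against the chromatic number, and the degrees in their forests
are large. Measured against the degree, coloring is easy to maintain, since
$\Delta+1$ colors need at most one recoloring per update. The difficulty in our
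problem comes from the interaction of periods of very different lengths.

Our amortized algorithms use potential arguments in the spirit of Lov\'asz's
partition of a graph into parts of small degree~\cite{Lovasz}. The use of
prefix-free codes is from~\cite{AKKNP}.

\section{Preliminaries}\label{s:p}

We write $\log$ for the logarithm to base $2$. Holidays are numbered
$0,1,2,\ldots$

\begin{definition}
A \emph{calendar} of \emph{period} $p$ is a residue class modulo $p$. A
\emph{schedule} assigns a calendar to every node so that adjacent nodes have
disjoint calendars. A node \emph{hosts} on the holidays in its calendar.
\end{definition}

We use two facts repeatedly. There are finitely many calendars of period at most
a given number. Also, pairwise disjoint calendars with periods $p_1,p_2,\ldots$
satisfy $\sum_i1/p_i\le1$.

Under \emph{edge updates} we start with an arbitrary number of isolated nodes,
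and each update inserts or deletes an edge. Under \emph{node updates} we start
with no nodes, and each update adds or removes a node together with its edges.
All degrees are at most $\Delta$ at all times.

\begin{definition}
Let $f$ be a nondecreasing positive function on the positive integers, and put
$f(0)=f(1)$. An algorithm \emph{achieves} $f$ if, initially and after every
update, it has a schedule in which each node of current degree $d$ has period at
most $f(d)$. It has \emph{stretch} $C$ if it achieves $f(d)=Cd$.

The \emph{recourse} of an update is the number of nodes that receive a new
calendar, including an arriving node. The \emph{amortized recourse} on a
sequence is the total recourse divided by the number of updates. An algorithm
for edge updates is \emph{lazy} if inserting an edge between nodes with disjoint
calendars has recourse $0$.
\end{definition}

Our lower bounds for edge updates concern guarantees that hold with certainty,
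so we may fix any random choices of the algorithm. They use the fact that $f$
does not depend on the number of nodes, which will be very large.

Our algorithms describe calendars by binary strings, called \emph{labels}. The
label $x$ stands for the holidays whose binary expansion, read from the least
significant bit, starts with $x$. Its period is $2^{|x|}$. Two such calendars
intersect exactly when one label is a prefix of the other, and then we say that
the labels \emph{conflict}. By Kraft's theorem, pairwise non-conflicting labels
of lengths $\ell_1,\ell_2,\ldots$ exist if and only if $\sum_i2^{-\ell_i}\le1$.

\section{Rescheduling Only the Endpoints}\label{s:endpoint}

We begin with a simple case that serves as a benchmark.

\begin{theorem}\label{t:endpoint}
Suppose that an algorithm achieves $f$ under edge insertions in forests, and
reschedules only the endpoints of the inserted edge. Then
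$\sum_{d=1}^{\Delta}1/f(d)\le1$.
\end{theorem}

\begin{proof}
We find pairwise disjoint calendars $A_1,\ldots,A_\Delta$, where $A_d$ has
period at most $f(d)$. Before stage $d$ we have a collection of rooted trees. In
each of them the root has $d-1$ children, with calendars $A_1,\ldots,A_{d-1}$.
For $d=1$ the trees are the isolated nodes.

In stage $d$, pair up the trees and make one root of each pair a child of the
other. The new child has degree $d$. Its calendar therefore has period at most
$f(d)$, and it is disjoint from $A_1,\ldots,A_{d-1}$. It never changes again,
because later edges join only roots. Let $A_d$ be the most common calendar among
the new children, and keep the trees in which it was chosen. Each stage keeps a
fraction of the trees that is bounded below in terms of $f(\Delta)$. So all
stages can be completed if there are enough nodes.
\end{proof}

Conversely, suppose that $\sum_{d\ge1}1/f(d)\le1$. Maintain a proper coloring in
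which a node of degree $d$ has color at most $d+1$, and encode color $c$ by a
prefix-free code word of length $\lceil\log f(c)\rceil$. This is the method
of~\cite{AKKNP}. It reschedules only endpoints and gives period at most
$2f(d+1)$.

\section{Lazy Algorithms with Worst-case Recourse}\label{s:lazy}

We now allow the algorithm to reschedule any $r$ nodes per update. Let
$r=2^{b+1}$ for an integer $b\ge1$. Divide the integers $j$ with $1\le
2^j\le\Delta$ into \emph{bands}, where band $i\ge0$ consists of those with
$\lfloor j/b\rfloor=i$. Summing over the nonempty bands, define
\[
K_b(f)=\sum_i\mu_i,\qquad\text{where}\quad
\mu_i=\max_{j\text{ in band }i}\ \frac{2^j}{f(2^j)} .
\]
For $b=1$ this is the Cauchy condensation of $\sum_d1/f(d)$. For larger $b$, a
group of $b$ consecutive terms is charged only for its largest term. We show
that $K_b(f)$ decides, up to a constant factor, whether $f$ is achievable.

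\subsection{Lower Bound}

\begin{lemma}\label{l:pack}
Suppose that a lazy algorithm achieves $f$ under edge insertions with worst-case
recourse $r\ge4$. Let $q_0=0$, and let $q_1,\ldots,q_m\ge2$ be powers of two
with $q_k\ge2rq_{k-1}$, $q_k\ge4r\log q_k$ and $4q_k\le\Delta$ for all $k\ge1$.
Then $\sum_{k=1}^m q_k/f(4q_k)\le2$.
\end{lemma}

\begin{proof}
We construct, by induction on $k$, a family $\mathcal A_k$ of pairwise disjoint
calendars and one more calendar $B_k$ disjoint from all of them, such that:
\begin{enumerate}
\item[(i)] $\mathcal A_k$ consists of $q_j/2$ calendars of period at most
$f(4q_j)$ for each $j=1,\ldots,k$.
\item[(ii)] For every $N$, some sequence of insertions on sufficiently many
nodes leads to a graph of maximum degree at most $4q_k$ in which each calendar
of $\mathcal A_k\cup\{B_k\}$ is held by at least $N$ nodes.
\end{enumerate}
The lemma follows from (i) for $k=m$. For $k=0$ take $\mathcal A_0=\emptyset$.
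Isolated nodes have finitely many possible calendars, so some $B_0$ satisfies
(ii).

For the inductive step write $q=q_k$ and $\mathcal A=\mathcal A_{k-1}$, and note
that $|\mathcal A|\le q_{k-1}$. Let $S$ be large, and apply (ii) for $k-1$ with
$N$ much larger than $S$. Choose $S$ nodes that hold $B_{k-1}$, and call them
\emph{seeds}. We will join the seeds into cliques while keeping most of them
away from the calendars of $\mathcal A$.

\emph{Guards.} For every seed and every $A\in\mathcal A$, join the seed to $r+1$
nodes that hold $A$, called its \emph{guards}. A new guard is always a node that
is not a seed, is not yet adjacent to the seed in question, and has not been a
guard in this inductive step. These edges join disjoint calendars, so the
algorithm does not react.

\emph{Merging.} The seeds are divided into cliques called \emph{groups}, which
are initially singletons. As long as two groups have the same size $s<q$ and the
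same set of calendars, we merge them as follows. First insert all missing edges
between members with different calendars. Those calendars are disjoint, so again
the algorithm does not react. Then insert the remaining $s$ edges, which form a
matching. Call these $s$ insertions \emph{costly}.

\emph{Replacing guards.} A costly insertion changes at most $r$ calendars. A
guard whose calendar changes is \emph{dismissed}. Consider a seed that had $r+1$
guards for each $A\in\mathcal A$ before the insertion. It still has one for each
$A$, so its calendar, whether changed or not, is disjoint from every member of
$\mathcal A$. We can therefore replace its dismissed guards without any
reaction, and we do so before the next costly insertion. The exception is a seed
that has lost more than $q$ guards in total. Such a seed is \emph{abandoned}: it
stays in its group but gets no further guards.

\emph{Feasibility.} The degree of a seed never exceeds
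\[
4q_{k-1}+(r+1)q_{k-1}+q+(q-1)\le4q,
\]
since $(r+5)q_{k-1}\le4rq_{k-1}\le2q$. Every other node gains at most one edge.
A seed takes part in at most $\log q$ merges, so there are at most $(S\log q)/2$
costly insertions and at most $(rS\log q)/2$ changes of calendar. The number of
guards used is also bounded independently of $N$. For large $N$, then, a new
guard is always available, and at the end every $A\in\mathcal A$ is still held
by at least $S$ nodes.

\emph{The new calendars.} Each change of calendar dismisses at most one guard of
one seed. Hence at most $(rS\log q)/(2q)\le S/8$ seeds are abandoned. When
merging stops, the groups of size less than $q$ have distinct sets of calendars,
all of period at most $f(4q)$. Their number is bounded independently of $S$. So
for large $S$ there are at least $S/(2q)$ groups of size $q$. At most $S/(4q)$
of them contain $q/2$ or more abandoned seeds.

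In each of the remaining groups of size $q$, select $q/2+1$ seeds that were not
abandoned. Their calendars are pairwise disjoint, are disjoint from every member
of $\mathcal A$, and have period at most $f(4q)$. There are finitely many such
sets of calendars, and at least $S/(4q)$ groups. Thus one set occurs in
arbitrarily many groups as $S$ grows. Let $B_k$ be one of its members, and add
the others to $\mathcal A$ to obtain $\mathcal A_k$.
\end{proof}

\begin{theorem}\label{t:lazylower}
If a lazy algorithm achieves $f$ with worst-case recourse $2^{b+1}$, even under
edge insertions only, then $K_b(f)\le33$.
\end{theorem}

\begin{proof}
A clique on $d+1$ nodes shows that $f(d)\ge d+1$ for $d\le\Delta$. So the bands
$0,\ldots,8$ contribute at most $9$.

Split the other bands into three classes according to their index modulo $3$,
and fix a class. In each of its bands take an exponent $j$ that attains $\mu_i$,
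and put $q=2^{j-2}$. Consecutive exponents differ by at least $2b+1\ge b+2$, so
consecutive values of $q$ have ratio at least $2r$. As $j\ge9b$, we also have
$q/(4r)=2^{j-b-5}\ge2^{8j/9-5}\ge j-2=\log q$. Since $\mu_i=4q/f(4q)$,
Lemma~\ref{l:pack} shows that the class contributes at most $8$. The total is at
most $9+3\cdot8$.
\end{proof}

In particular,
$\sum_{d\le\Delta}1/f(d)\le\sum_{2^j\le\Delta}2^j/f(2^j)\le33b$. So for fixed
$k$, no lazy algorithm with constant worst-case recourse achieves
$O(d\log d\log\log d\cdots\log^{(k)}d)$ on all graphs, where $\log^{(k)}$ is the
$k$ times iterated logarithm.

\subsection{Upper Bound}

Suppose that $K_b(f)\le1/16$. By Kraft's theorem there are pairwise
non-conflicting strings $z_i$, one for each band, with
$8\mu_i\le2^{-|z_i|}<16\mu_i$. For $j$ in band $i$, a label of \emph{rank} $j$
is $z_i$ followed by $j+3$ bits. Its period is at most $2^j/\mu_i\le f(2^j)$.
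The \emph{level} of a node of degree $d$ is $\lfloor\log\max(d,1)\rfloor$. It
suffices to keep the rank of every node at most its level. Initially all ranks
are $0$.

The following procedure is applied to an unlabeled node, at a time when no two
labeled neighbors conflict and no rank exceeds the corresponding level.

\medskip\noindent
\fbox{\begin{minipage}{0.96\textwidth}
{\bf Algorithm -- Place$(v)$}, for $v$ of level $j$ in band $i$
{\sf
\begin{enumerate}
\item Let $U$ be the set of neighbors of $v$ whose labels start with $z_i$. For
$u\in U$, let $h_u$ be the minimum of $j$ and the level of $u$. Let $y_u$ be the
label of $u$, padded with zeros to rank $h_u$ if its rank is smaller.
\item A \emph{candidate} is a label $x$ of rank $j$ that conflicts with no $y_u$
having $h_u=j$. Charge $x$ one unit for each $u\in U$ whose label conflicts with
$x$, and $2^{h_u-ib+1}$ more units if $y_u$ also conflicts with $x$.
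\item Give $v$ a candidate $x$ of least charge. For each $u\in U$ whose label
conflicts with $x$, replace the label by $y_u$, and erase it if it still
conflicts.
\item Call Place$(u)$ for each $u$ whose label was erased.
\end{enumerate}}
{\bf end Algorithm}
\end{minipage}}
\medskip

\begin{lemma}\label{l:place}
Place$(v)$ creates no conflict, keeps ranks at most levels, and reschedules at
most $2^{j-ib+1}\le2^b$ nodes.
\end{lemma}

\begin{proof}
We use induction on $j$. Padding shrinks a calendar, so it creates no conflict.
Labels from different bands never conflict. Every $u\in U$ has rank at least
$ib$, and so $ib\le h_u\le j$. If the label of $u$ is erased, then $h_u<j$ is
the level of $u$, and by induction Place$(u)$ reschedules at most $2^{h_u-ib+1}$
nodes. The total number is therefore at most one plus the charge of $x$.

We have $|U|<2^{j+1}$, and each $u$ with $h_u=j$ excludes one of the $2^{j+3}$
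labels of rank $j$. So there are at least $6\cdot2^j$ candidates. A uniformly
random candidate conflicts with the label of $u$ with probability at most
$2^{-ib}/6$, and with $y_u$ with probability at most $2^{-h_u}/6$. Its expected
charge is at most
\[
2^{j+1}\left(\frac{2^{-ib}}6+\frac{2\cdot2^{-ib}}6\right)=2^{j-ib},
\]
and $1+2^{j-ib}\le2^{j-ib+1}$.
\end{proof}

\begin{theorem}\label{t:lazyupper}
If $K_b(f)\le1/16$, then a deterministic lazy algorithm achieves $f$ under edge
insertions and deletions with worst-case recourse $2^{b+1}$.
\end{theorem}

\begin{proof}
If an inserted edge creates a conflict, erase the label of one endpoint and
place it. After a deletion, erase the labels of the endpoints whose ranks exceed
their new levels, and then place them. Apply Lemma~\ref{l:place}.
\end{proof}

For $f(d)=Cd$ we have $K_b(f)=(\lfloor(\log\Delta)/b\rfloor+1)/C$. Rounding $r$
to a power of two gives the following.

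\begin{corollary}\label{c:lazy}
For $4\le r\le\Delta$, the optimal stretch of a lazy algorithm with worst-case
recourse $r$ under edge updates is $\Theta(\log\Delta/\log r)$.
\end{corollary}

\section{An Amortized Degree-bound Algorithm}\label{s:amortized}

By Corollary~\ref{c:lazy}, a lazy algorithm with constant stretch must sometimes
reschedule $\Delta^{\Omega(1)}$ nodes after a single edge update. We now show
that such updates can be made rare.

A node $v$ of degree $d$ keeps a label $x_v$ of length $\lceil\log(d+1)\rceil$.
For labels $x$ and $y$, let $w(x,y)$ be the length of their longest common
prefix, plus one if they conflict. The potential is
\[
\Phi=\sum_{uv\in E}w(x_u,x_v).
\]
A label $x$ is \emph{best} for $v$ if it minimizes $\sum_{u:\,uv\in E}w(x,x_u)$
among the labels of length $|x|$.

\begin{lemma}\label{l:best}
Let $v$ have $d$ neighbors with arbitrary labels, and let $x$ be a best label
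for $v$ of length $\ell\ge1$.
\begin{enumerate}
\item[(a)] If $d<2^\ell$, then $x$ is not a prefix of the label of any neighbor.
\item[(b)] If $d<2^{\ell-1}$, then removing the last bit of $x$ increases
$\sum_uw(x,x_u)$ by at most $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $0\le i<\ell$, let $U_i$ be the set of neighbors whose labels are longer
than $i$ and agree with $x$ in the first $i$ bits. Put
$S_i=\sum_{u\in U_i}(w(x,x_u)-i)$, a sum of nonnegative terms.

Replace all but the first $i$ bits of $x$ by random bits, obtaining $x'$. For
$u\notin U_i$ we have $w(x',x_u)=w(x,x_u)$. For $u\in U_i$, put
$c=\min(\ell,|x_u|)-i$. The expectation of $w(x',x_u)-i$ is
$\sum_{s=1}^c2^{-s}+2^{-c}=1$. Since $x$ is best, it follows that $S_i\le|U_i|$.
For $i\ge1$ we have $U_i\subseteq U_{i-1}$, and hence
\[
S_{i-1}\ge S_i+|U_i|\ge2S_i .
\]
As $S_0\le|U_0|\le d$, we obtain $S_i\le d/2^i$ and $|U_i|\le d/2^{i-1}$ for all
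$i$.

In case (a) this gives $S_{\ell-1}<2$. A neighbor whose label has $x$ as a
prefix would contribute $2$ to $S_{\ell-1}$.

In case (b) it gives $S_{\ell-1}=0$ and $|U_{\ell-1}|\le1$. Removing the last
bit changes $w(x,x_u)$ only for $u\in U_{\ell-1}$, where it goes from $\ell-1$
to $\ell$.
\end{proof}

\noindent
\fbox{\begin{minipage}{0.96\textwidth}
{\bf Algorithm -- Prefix Local Search}
{\sf
\begin{enumerate}
\item Before inserting an edge, append a $0$ to the label of each endpoint whose
label must become longer.
\item After deleting an edge, treat in turn each endpoint whose label must
become shorter: give it a best label of the old length, and remove the last bit.
\item After either update, while there is an edge $uv$ such that $x_v$ is a
prefix of $x_u$, give $v$ a best label of length $|x_v|$.
\end{enumerate}}
{\bf end Algorithm}
\end{minipage}}
\medskip

\begin{theorem}\label{t:amortized}
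Under edge insertions and deletions, a deterministic lazy algorithm gives every
node of degree $d$ a period of at most $2^{\lceil\log(d+1)\rceil}$, with
amortized recourse at most $\lceil\log(\Delta+1)\rceil+3$.
\end{theorem}

\begin{proof}
Initially all labels are empty and $\Phi=0$. By Lemma~\ref{l:best}(a), a label
replaced in Step~3 is not best. So each iteration decreases the nonnegative
integer $\Phi$. Step~3 therefore stops, and then no edge has a conflict.

Step~1 changes at most two labels. It leaves the weights of the old edges
unchanged, because none of them has a conflict. The new edge adds at most
$\lceil\log(\Delta+1)\rceil+1$ to $\Phi$. Step~2 changes at most two labels and,
by Lemma~\ref{l:best}(b), adds at most $2$ to $\Phi$. Charging the iterations of
Step~3 to these increases gives the stated recourse.

To make the algorithm lazy, run it internally and let the schedule consist of
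\emph{published} labels, each a prefix of the internal one. If an inserted edge
joins two published labels that do not conflict, then the internal labels do not
conflict either. They are at most extended, and we publish nothing. After every
other update we publish all internal labels. This increases neither the periods
nor the total number of changes.
\end{proof}

\section{Node Updates}\label{s:node}

When a node arrives with all its edges at once, polynomial recourse is needed
for constant stretch even on average, and for every kind of algorithm.

\subsection{Lower Bound}

\begin{theorem}\label{t:nodelower}
Let $\Delta$ be larger than an absolute constant, and let $C\ge2$ be an integer
with $\Delta^{1/C}\ge\log^5\Delta$. There is a sequence of node updates, on at
most $\Delta^2$ nodes and with maximum degree at most $\Delta$, on which every
sequence of schedules with stretch $C$ has amortized recourse at least
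$\Delta^{1/C}/\log^5\Delta$.
\end{theorem}

\paragraph{The construction.} Note that $C\le\log\Delta$. Put
\[
q=\lceil120\,C\ln\Delta\rceil,\qquad
R=\left\lfloor\Big(\frac{\Delta}{2q}\Big)^{1/C}\right\rfloor,\qquad
M=\left\lfloor\frac R{16C}\right\rfloor,\qquad
\theta=\frac1{4C+2}.
\]
Since $C\ge2$, we have $(2q)^{1/C}=O(\sqrt{\log\Delta})$, and so
\begin{equation}\label{e:M}
M=\Omega\left(\frac{\Delta^{1/C}}{C\sqrt{\log\Delta}}\right).
\end{equation}
There are $C+1$ \emph{layers}, numbered $0,\ldots,C$. Layer $k$ has
$N_k=qR^{2C-k}$ nodes, divided into fixed cliques of size $q_k=qR^k$, which we
call \emph{blocks}. Thus $q_k\le\Delta/2$, and the number of nodes is
$n\le2qR^{2C}\le\Delta^2$.

A \emph{draw} for a node of layer $k\ge1$ consists of $M$ independent uniformly
random blocks from each layer $j<k$. The node is joined to all members of these
blocks. All draws are independent. We make one draw for every node above layer
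$0$, and build the resulting graph $G_0$ by $n$ arrivals.

There follow $n$ rounds. In a round, for each $k=1,\ldots,C$, the next node of
layer $k$ in a fixed cyclic order departs and returns with a new draw. Its edges
to its own block and to higher layers are restored. Let $G_t$ be the graph after
round $t$. There are $(2C+1)n$ updates in all. A draw in layer $k$ is in force
in at most $N_k$ of the graphs $G_1,\ldots,G_n$.

\begin{lemma}\label{l:degree}
With probability more than $1/2$, every node of every layer $k$ has degree at
most $(1+\frac1{2C})q_k$ in each $G_t$, and no degree ever exceeds $\Delta$.
\end{lemma}

\begin{proof}
A node of layer $k$ has at most $M\sum_{j<k}q_j\le2Mq_k/R\le q_k/(8C)$ neighbors
in lower layers. Its number of neighbors in higher layers of $G_t$ is a sum of
independent indicators, with mean at most
\[
\sum_{j>k}N_j\cdot\frac{Mq_k}{N_k}\le\frac{2Mq_k}R\le\frac{q_k}{8C}.
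\]
By the Chernoff bound, this number exceeds $q_k/(4C)$ with probability at most
$e^{-q_k/(24C)}\le\Delta^{-5}$. Take a union bound over the $n(n+1)\le2\Delta^4$
choices of a node and a graph. With probability more than $1/2$, every node of
layer $k$ has at most $3q_k/(8C)$ neighbors outside its block in every $G_t$.
Every intermediate graph is a subgraph of $G_0$ or of some $G_{t-1}\cup G_t$, so
its degrees are at most $2q_C\le\Delta$.
\end{proof}

Call an assignment of calendars \emph{admissible} if the calendars within each
block are disjoint and the periods in each layer $k$ are at most
$(C+\frac12)q_k$. This notion does not depend on the draws. Given such an
assignment, let $a_j(x)$ be the fraction of the blocks of layer $j$ in which
some node hosts on holiday $x$. A node of layer $k$ is \emph{exposed} if it
hosts on some holiday $x$ with $\sum_{j<k}a_j(x)\ge\theta$. An exposed node is
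unlikely to be compatible with a random draw. The next lemma shows that exposed
nodes cannot be avoided.

\begin{lemma}\label{l:exposed}
In an admissible assignment, let $e_k$ be the fraction of exposed nodes in layer
$k$. Then $e_0=0$ and $\sum_ke_k\ge1/4$.
\end{lemma}

\begin{proof}
No node of layer $0$ is exposed, as $\theta>0$. Let $a'_k(x)\le a_k(x)$ be the
fraction of the blocks of layer $k$ in which an unexposed node hosts on $x$. If
$\sum_{j<k}a_j(x)\ge\theta$, then $a'_k(x)=0$. Hence $\sum_ka'_k(x)\le\theta+1$
for every $x$.

Average over $x$ in a common period of all the calendars. Calendars within a
block are disjoint, so each unexposed node of layer $k$ with period $p$
contributes $q_k/(N_kp)$ to the average of $a'_k$. That average is thus at least
$(1-e_k)/(C+\frac12)$. Therefore
\[
C+1-\sum_ke_k\le(1+\theta)\left(C+\tfrac12\right)=C+\tfrac34. \qedhere
\]
\end{proof}

\begin{lemma}\label{l:fixed}
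Fix admissible assignments $\sigma_1,\ldots,\sigma_n$. The probability that
$\sigma_t$ is a schedule of $G_t$ for every $t$ is at most $e^{-\theta Mn/4}$.
\end{lemma}

\begin{proof}
Call a draw \emph{tested} if, for some $t$, it is in force in $G_t$ and its node
is exposed in $\sigma_t$. In layer $k$ there are $N_k\sum_te_k(\sigma_t)$ pairs
$(v,t)$ with $v$ exposed in $\sigma_t$. One draw accounts for at most $N_k$ of
them. By Lemma~\ref{l:exposed}, at least $\sum_k\sum_te_k(\sigma_t)\ge n/4$
draws are tested.

For each tested draw, fix such a $t$ and a holiday $x$ that shows its node to be
exposed. These choices depend only on $\sigma_1,\ldots,\sigma_n$. If $\sigma_t$
is a schedule of $G_t$, then the draw contains no block with a host on $x$ under
$\sigma_t$. For a draw in layer $k$, this has probability
\[
\prod_{j<k}(1-a_j(x))^M\le e^{-\theta M}.
\]
The lemma follows because the draws are independent.
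\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:nodelower}]
Let $s=\lfloor\theta M/(72\ln\Delta)\rfloor-1$. By~\eqref{e:M} and the
assumption on $C$, we have $s=\Omega(\log^{3/2}\Delta)$. Call a sequence
$\sigma_1,\ldots,\sigma_n$ of admissible assignments \emph{slow} if the total
number of changes of calendar between consecutive assignments is at most $sn$.

Admissible periods are at most $\Delta^2$, so at most $\Delta^4$ calendars can
occur. A slow sequence is determined by $\sigma_1$ and at most $sn$ triples,
each consisting of a round, a node and a calendar. The number of slow sequences
is therefore at most
\[
\Delta^{4n}(\Delta^8+1)^{sn}\le\Delta^{9(s+1)n}\le e^{\theta Mn/8}.
\]
By Lemma~\ref{l:fixed}, the probability that some slow sequence schedules
$G_1,\ldots,G_n$ is at most $e^{-\theta Mn/8}<1/2$. Fix draws for which this
does not happen and the conclusion of Lemma~\ref{l:degree} holds.

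Every schedule of $G_t$ with stretch $C$ is then admissible. Hence every
sequence of such schedules has total recourse more than $sn$. Its amortized
recourse is more than
\[
\frac s{2C+1}=\Omega\left(\frac{\Delta^{1/C}}{C^3\log^{3/2}\Delta}\right),
\]
which is at least $\Delta^{1/C}/\log^5\Delta$ for large $\Delta$, since
$C\le\log\Delta$.
\end{proof}

\subsection{Upper Bound}

We reduce node updates to edge updates in a graph of small degree. Let $m\ge1$
and $R\ge2$ now be any integers with $R^m>\Delta$. For $0\le i<m$ and
$0\le c<R^i$, the \emph{class} $(i,c)$ owns the holidays congruent to $i+mc$
modulo $mR^i$. Different classes own disjoint sets of holidays. Every node
belongs to one class. The \emph{price} of class $(i,c)$ for a node is $Ri$ plus
the number of its neighbors in that class.

\medskip\noindent
\fbox{\begin{minipage}{0.96\textwidth}
{\bf Algorithm -- Cheapest Class}
{\sf
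\begin{enumerate}
\item An arriving node joins a class of least price.
\item While some node can lower its price by changing its class, move it.
\item Let $H$ be the graph of the edges inside classes. Pass the net changes in
$H$, deletions first, to the algorithm of Theorem~\ref{t:amortized}.
\item A node of class $(i,c)$ hosts on holiday $i+mc+mR^it$ if and only if $t$
is in its calendar for $H$.
\end{enumerate}}
{\bf end Algorithm}
\end{minipage}}
\medskip

\begin{theorem}\label{t:nodeupper}
If $R^m>\Delta$, the Cheapest Class algorithm has stretch $2m$ and amortized
recourse $O((Rm)^2\log(Rm))$ under node updates.
\end{theorem}

\begin{proof}
Neighbors in different classes use disjoint sets of holidays, and neighbors in
the same class are adjacent in $H$. So the algorithm maintains a schedule.

Every node has a class of price at most $R(m-1)+\Delta/R^{m-1}<Rm$. Let $\Psi$
be the number of edges inside classes, plus $Ri$ for each node in a class
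$(i,c)$. An arrival increases $\Psi$ by less than $Rm$, a departure does not
increase it, and every move in Step~2 decreases it by at least $1$. So there are
at most $Rm$ moves per update on average. After Step~2 all prices paid are less
than $Rm$, and hence so are all degrees in $H$. Each node that moved, arrived or
departed thus accounts for fewer than $2Rm$ edge updates in Step~3, and the
degrees stay below $Rm$ during that step. Theorem~\ref{t:amortized} now gives
the bound on the recourse.

After Step~2, consider a node in class $(i,c)$ with degree $d$, and with degree
$\delta$ in $H$. Comparison with the other classes $(i,\cdot)$ gives
$\delta\le d/R^i$. If $i\ge1$, comparison with the classes $(i-1,\cdot)$ gives
$R\le d/R^{i-1}$. So in all cases $R^i\le\max(d,1)$, and the period of the node
is at most $mR^i\max(1,2\delta)\le2m\max(d,1)$.
\end{proof}

\begin{corollary}\label{c:node}
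For large $\Delta$ and $\log^3\Delta\le r\le\Delta$, the optimal stretch with
amortized recourse $r$ under node updates is $\Theta(\log\Delta/\log r)$. The
upper bound is deterministic and online, and the lower bound holds offline.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{t:nodeupper} with $R=\lfloor r^{1/7}\rfloor$ and
$m=\lfloor\log_R\Delta\rfloor+1$. Then $m=O(\log\Delta/\log r)$, and in
particular $m=O(r^{1/3})$. The recourse is $O(r^{20/21}\log r)$, which is at
most $r$ for large $\Delta$.

For the lower bound, a single edge shows that the stretch is at least $2$. Round
it up to an integer $C$. Either $\Delta^{1/C}<\log^5\Delta$ or
Theorem~\ref{t:nodelower} applies. In both cases
$\Delta^{1/C}\le r\log^5\Delta\le r^3$, so $C\ge\log\Delta/(3\log r)$.
\end{proof}

\section{Open Problems}

Theorem~\ref{t:lazylower} assumes laziness, and Theorem~\ref{t:endpoint} assumes
that only endpoints are rescheduled. We do not know whether an unrestricted
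algorithm can use the conflict-free edge updates to prepare for the others, and
so obtain constant stretch with worst-case recourse polylogarithmic in $\Delta$.
We also do not know whether the $O(\log\Delta)$ amortized recourse of
Theorem~\ref{t:amortized} is optimal. Finally, for node updates and fixed
stretch $C\ge2$, Theorems~\ref{t:nodelower} and~\ref{t:nodeupper} show that the
optimal amortized recourse is $\Delta^{\Theta(1/C)}$, but leave the exact
exponent open.

\end{document}
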